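# A Sharp Threshold for Sublinear-Time Information Spread by Memory-less Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study self-stabilizing bit dissemination in the parallel setting. A group of $n$ agents, with binary opinions and no other memory, sample $\ell$ opinions per round and must all adopt the opinion of a single source. D'Archivio and Vacus (DISC 2024) proved that this takes $n^{1-\varepsilon}$ rounds in the worst case when $\ell$ is constant.

We locate the sample size at which sublinear time becomes possible. There is an explicit constant $\kappa\approx 9.56$ such that the following holds for fixed $\varepsilon>0$ and large $n$. If $\ell\le(\kappa-\varepsilon)\sqrt{\ln n}$, then every protocol, from its worst initial configuration, needs $\Omega(n)$ rounds in expectation and $\Omega(n\log n)$ rounds to succeed with high probability. The one-sample Voter dynamics is therefore optimal up to constant factors. If $\ell\ge(\kappa+\varepsilon)\sqrt{\ln n}$, then a protocol depending on $n$ is faster by a factor $e^{\Omega(\sqrt{\log n})}$. More generally, for all $\ell$ between $(\kappa+\varepsilon)\sqrt{\ln n}$ and $(1-\varepsilon)\log_{5/4}n$, we determine the optimal worst-case expected convergence time up to a factor $e^{o(\ell)}$.

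## 1 Introduction

How much must each member of a group observe for the group to follow its only informed individual? The *bit-dissemination* problem [2] gives a precise form to this question, which comes from the study of collective animal behavior. We consider its most restrictive version, in which agents reveal nothing but their opinion [3] and remember nothing else.

**Informal description of the problem.** Each of $n$ agents holds an opinion in $\{0,1\}$. A *source* holds the correct opinion permanently and cannot be recognized by the others. In each round, all other agents simultaneously look at $\ell$ random opinions and revise their own by a common rule. Whatever the initial opinions, everyone must end up permanently agreeing with the source.

**Previous works.** When agents are activated one at a time, Becchetti et al. [4] showed that $\Omega(n^2)$ expected activations are necessary for every sample size. Simultaneous activations are more powerful. The *minority* dynamics converges in $O(\log^2 n)$ rounds with high probability when $185\sqrt{n\log n}\le\ell\le n/2$ [5]. Giakkoupis, Los, Sauerwald and Ziccardi [6] recently obtained polylogarithmic time with polylogarithmic sample sizes that satisfy an arithmetic condition.

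To our knowledge, the strongest lower bound for arbitrary parallel protocols is due to D'Archivio and Vacus [1]. They proved that for constant $\ell$, every protocol has an initial configuration from which it takes $n^{1-\varepsilon}$ rounds with high probability. They also showed that the *Voter* dynamics, which copies one random opinion, converges in $O(n\log n)$ rounds with high probability. These results leave the following questions open.

> *How many samples are needed to be asymptotically faster than the Voter dynamics?*
>
> *Beyond that point, how much time do further samples save?*

### 1.1 Problem Definition

We use the model of [1]. A protocol is a pair of functions $g^{[0]},g^{[1]}:\{0,\dots,\ell\}\to[0,1]$, which may depend on $n$. In every round, each non-source agent draws $\ell\ge1$ agents uniformly with replacement from the whole population. If its opinion is $b$ and it sees $k$ ones, its next opinion is $1$ with probability $g^{[b]}(k)$, and $0$ otherwise. All random choices are independent.

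Let $z$ be the opinion of the source, and let $X_t$ be the number of agents with opinion $1$ in round $t$. The convergence time and its optimal expected value are

$$\tau=\inf\{t: X_s=zn\text{ for all }s\ge t\},\qquad T^*(n,\ell)=\inf_{\text{protocols}}\ \max_{(z,X_0)}\ \mathbb E\,\tau .$$

An agent can discard samples, so $T^*$ is non-increasing in $\ell$. "With high probability" (w.h.p.) means with probability $1-n^{-\Omega(1)}$.

For $T\ge1$, we call a protocol **$T$-slow** if, for some $z$, the execution in which all non-source agents start with opinion $1-z$ satisfies

$$\mathbb P(\tau>t)\ge(1-1/T)^t\qquad\text{for every integer }t\ge0 .$$

This implies $\mathbb E\,\tau\ge T$ and $\mathbb P(\tau\le t)\le t/T$.

### 1.2 Our Results

Let $H$ be the binary entropy in nats. For $0\le\alpha<1/2$, define

$$R(\alpha)=\ln\cosh\frac{\ln2-H(\alpha)}{1-2\alpha},\qquad \gamma^*=\max_\alpha\ \alpha R(\alpha),\qquad \kappa=\frac1{\sqrt{\gamma^*}}. \tag{1}$$

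The maximum is attained at a unique point $\alpha^*$ (Lemma 4). Numerically, $\alpha^*\approx0.145$ and $\kappa\approx9.56$. No proof uses these approximations.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every $\varepsilon>0$ and all $n\ge n_0(\varepsilon)$, every protocol with $\ell\le(\kappa-\varepsilon)\sqrt{\ln n}$ is $cn$-slow.*

Taking $t=\lfloor n^{1-\varepsilon}\rfloor$ recovers the main theorem of [1]. Theorem 1 also shows that convergence requires $\Omega(n)$ rounds in expectation, and that convergence w.h.p. requires $\Omega(n\log n)$ rounds. The Voter dynamics matches both bounds (Appendix B).

The second theorem shows that $\kappa$ cannot be increased. For $0\le\gamma\le\gamma^*$, let $\alpha(\gamma)$ be the solution of $\alpha R(\alpha)=\gamma$ in $[0,\alpha^*]$, and put $\beta(\gamma)=R(\alpha(\gamma))$. The function $\beta$ is continuous, and it decreases from $\ln(5/4)$ to $R(\alpha^*)>0$.

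**Theorem 2.** *Fix $\varepsilon>0$. Uniformly for $(\kappa+\varepsilon)\sqrt{\ln n}\le\ell\le(1-\varepsilon)\log_{5/4}n$,*

$$T^*(n,\ell)=n\exp\Big(-\Big(\beta\Big(\frac{\ln n}{\ell^2}\Big)+o(1)\Big)\ell\Big).$$

*Moreover, every protocol is $T$-slow for some $T$ of this form.*

The transition is abrupt. Just below the threshold, extra samples save at most a constant factor. Just above it, they save a factor of about $\exp(0.72\sqrt{\ln n})$. By monotonicity in $\ell$, Theorem 2 also shows that $T^*(n,\ell)=n^{1-o(1)}$ if and only if $\ell=o(\log n)$.

The constant $\kappa$ comes from two competing constraints. Suppose that the process cannot jump from the middle of the state space to within $ne^{-\beta\ell}$ of a consensus. It must then cross the remaining distance in small steps, in a direction that depends on $z$. Its drift must therefore almost vanish there. This forces the protocol to imitate the Voter dynamics on all samples containing fewer than $\alpha\ell$ dissenters, where $e^{-\beta\ell\cdot\alpha\ell}=1/n$. The imitation in turn limits the jumps to $\beta\le R(\alpha)$. The two constraints are compatible only if $\ln n/\ell^2\le\gamma^*$.

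### 1.3 Other Related Works

We build on several earlier ideas. The bias polynomial $F$, and the use of an interval of adverse drift as a barrier, come from [1]. Multiplying the bounds for the two values of $z$, so that the drift cancels, is the method used for birth-death chains in [4]. Our protocol makes its long jump by the minority rule of [5].

Our upper bound controls the total weight that flows into each state. Arguments of this kind were developed for the minority dynamics in [6], and by Berenbrink, Giriyan, Götte and Richa [7]. The latter also use return chains and discard atypical steps, and prove fast source-free consensus with $\Theta(\ln^{1+\varepsilon}n)$ samples. The quantity $\log_{5/4}n$ appears in [6], in a lower bound for the source-free minority dynamics.

Outside our model, polylogarithmic time is achievable with memory [3], or with messages that differ from opinions [2, 8, 9].

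## 2 Preliminaries

If $g^{[0]}(0)>0$ or $g^{[1]}(\ell)<1$, then $\tau=\infty$ almost surely for one value of $z$ [1, Proposition 3]. We therefore assume $g^{[0]}(0)=0$ and $g^{[1]}(\ell)=1$, so that $\tau$ is the hitting time of $zn$.

Throughout, $n$ is large, $N=\ell+1$ and $L=\ln^2n$. Standard tools are listed in Appendix A as (T1)–(T4). The polynomials $B_{N,k}(p)=\binom Nkp^k(1-p)^{N-k}$ satisfy

$$|B_{N,k}'(p)|\le \frac Np\,B_{N,k}(p)\qquad(0<p\le1/2), \tag{2}$$

and so do their non-negative combinations.

Let $P_b(p)=\sum_kg^{[b]}(k)B_{\ell,k}(p)$, and define

$$f=pP_1+(1-p)P_0,\qquad F=f-p,$$

$$r=p(1-P_1)+(1-p)P_0,\qquad v=pP_1(1-P_1)+(1-p)P_0(1-P_0).$$

Here $F$ is the bias, $r$ is the rate of opinion changes, and $v$ is the variance per agent. We can write $f=\sum_kf_kB_{N,k}$ with

$$f_k=\tfrac kN\,g^{[1]}(k-1)+\big(1-\tfrac kN\big)g^{[0]}(k)\in[0,1],\qquad f_0=0,\quad f_N=1 .$$

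In particular, $f'(0)=Nf_1$ and $|f''|\le2N^2$.

**Proposition 3.** *Given $X_t=np$, the mean of $X_{t+1}$ is within $1$ of $nf(p)$. If $0<p\le1/2$, the increment $\xi=X_{t+1}-X_t$ satisfies, for $|\theta|\le1$,*

$$|\mathbb E\xi-nF|\le \frac rp,\qquad|\operatorname{Var}\xi-nv|\le \frac rp,\qquad \mathbb E e^{\theta\xi}\le\exp(\theta\,\mathbb E\xi+\theta^2nr).$$

*Proof.* Summing over non-source agents gives $\mathbb E\xi=nF+z(1-P_1)-(1-z)P_0$ and $\operatorname{Var}\xi=nv-P_z(1-P_z)$. Both corrections are at most $\max\{1-P_1,P_0\}$ in absolute value, and this is at most $r/p$ when $p\le1/2$.

Let $e_+$ and $e_-$ be the expected numbers of agents switching to $1$ and to $0$. By independence, $\mathbb Ee^{\theta\xi}\le\exp(e_+(e^\theta-1)+e_-(e^{-\theta}-1))$. Now use $e^{\pm\theta}-1\le\pm\theta+\theta^2$ and $e_++e_-\le nr$. ∎

Let $D(a\|p)$ be the relative entropy between Bernoulli distributions. For $0\le a<a'<1$, put

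$$R(a,a')=\max_{a<p<a'}\min\{D(a\|p),D(a'\|p)\}.$$

The next lemma is proved in Appendix C. Part (c) will show that nothing is gained by treating the two opinions differently.

**Lemma 4.**

- *(a) $R(\alpha,1/2)=R(\alpha)$. This function decreases continuously from $\ln(5/4)$ to $0$.*
- *(b) The function $\alpha R(\alpha)$ has a unique maximizer $\alpha^*$, and is strictly increasing on $[0,\alpha^*]$.*
- *(c) If $0\le a_0<s<1-a_1\le1$, then $R(a_0,s)\,R(a_1,1-s)\le R(\sqrt{a_0a_1})^2$.*

## 3 An Intermediate Result on Markov Chains

We show that an interval which the process cannot jump over is slow to cross in at least one direction. We begin with the case of a strong drift.

**Lemma 5.** *Let $I=[a,a+d]\subset(0,1/2]$, with $d\le a$ and $nd^2/a\ge L$. The protocol is $n$-slow if either*

- *(i) $F\le-Lr/(nd)$ on $I$, and $f\le a$ on $[0,a]$; or*
- *(ii) $F\ge Lr/(nd)$ on $I$, and $f\ge a+d$ on $[a+d,1]$.*

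*Proof.* In case (i), take $z=1$, $X_0=1$ and $\theta=L/(2nd)\le1$. On $I$, Proposition 3 gives $\mathbb E\xi\le-(L-1)r/d\le-\theta nr$. Thus $e^{\theta X_t}$ is a supermartingale while $X_t/n\in I$.

Cut the trajectory into excursions between successive visits to $A=\{x\le n(a+d/3)\}$. For $x\in A$ we have $f(x/n)\le a+d/3$. By (T1), the first step of an excursion exceeds $n(a+2d/3)$ with probability $e^{-\Omega(L)}$. If it does not, optional stopping shows that the excursion exceeds $n(a+d)$ with probability at most $e^{-\theta nd/3}=e^{-L/6}$.

Given the past, each excursion therefore reaches $n$ with probability at most $1/n$. If $\tau\le t$, one of the first $t$ excursions has done so. This proves case (i).

In case (ii), repeat the argument with $z=0$, $X_0=n-1$, the supermartingale $e^{-\theta X_t}$, and $A=\{x\ge n(a+2d/3)\}$. ∎

**Theorem 6.** *Consider a sequence of protocols with $N=O(\ln n)$, and intervals $J=[a,a+d]\subset(0,1/4]$ with*

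$$d\le a,\qquad Nd/a=o(\ln n),\qquad T:=nd^2/a\ge n^{\Omega(1)} .$$

*Assume that*

$$f\text{ is non-decreasing on }[0,a+d],\qquad f\ge\min\{f(a+d),a+d\}\text{ on }[a+d,1]. \tag{H}$$

*Then, for large $n$, the protocol is $T/C_0$-slow, where $C_0=600e^{13}$. Moreover, unless it is $n$-slow, $\max_J|F|\le n^{-1+o(1)}a/d$.*

*Proof.* Let $\Phi=\max_J|F|$. By (T3), $J$ contains an interval of length $d/(4N^2)$ on which either $F\ge\Phi/2$ or $F\le-\Phi/2$. If $\Phi\ge8N^2L\max_Jr/(nd)$, then Lemma 5 applies to this interval, its condition on $f$ being a consequence of (H). The protocol is then $n$-slow, and we are done since $T\le n$.

Assume the opposite inequality. By (2), $r$ is positive on $J$ and varies there by a factor at most $e^{Nd/a}$. Hence

$$\Phi\le\frac{M\,r(p)}{nd}\quad\text{for all }p\in J,\qquad M:=8N^2Le^{Nd/a}=n^{o(1)}. \tag{3}$$

In particular, $|F|=o(r)$. From $(1-p)P_0=(r+F)/2$ and $p(1-P_1)=(r-F)/2$, we obtain $r\le3p$ and $P_0\le1/2$ on $J$. Consequently,

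$$r/6\le v\le r\le6a .$$

Thus $\Phi\le6Ma/(nd)$, which proves the second assertion. It also gives $\Phi=o(d)$.

**Rescaling.** Give the state $np$ the position $y=(p-a)/d$, and let $\Delta=\xi/(nd)$. For $y\in[0,1]$, put

$$\omega=\frac v{2nd^2}\le\frac3T,\qquad\mu(y)=\frac{2ndF}v .$$

By (3), $|\mu|\le12M$. By (T3) and (2), $|\mu'|=O(N^2M)$. Proposition 3 gives

$$|\mathbb E\Delta-\omega\mu|\le12\,\omega,\qquad\mathbb E\Delta^2=2\omega\big(1+O(M^2/T)\big). \tag{4}$$

With $\zeta=T^{-1/4}$, we also claim that

$$\mathbb P(|\Delta|>\zeta)\le\omega\exp(-n^{\Omega(1)}). \tag{5}$$

Note that $\omega\ge r/n$. If $nr\ge1$, then $\omega\ge n^{-2}$, and Proposition 3 with $\theta=\pm(na)^{-1/2}$ bounds the probability by $O(e^{-T^{1/4}})$. If $nr<1$, the event requires at least $k=\lceil T^{3/4}\rceil$ agents to switch. This has probability at most $(nr)^k/k!\le n^2\omega/k!$. So (5) holds in both cases.

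**A test function.** Fix a smooth function $\chi$ with values in $[0,1]$, supported in $[0.1,0.4]$ and equal to $1$ on $[0.2,0.3]$. Define

$$V(y)=\int_0^y\mu,\qquad h(y)=\int_0^y\chi(s)\,e^{V(s)-V(y)-13(y-s)}\,ds,\qquad u(y)=\int_y^{0.9}h .$$

Then $u'=-h$ and $u''=(\mu+13)h-\chi$. Extend $u$ as a constant to $y<0$. Let $U=u$ on $(-\infty,0.9]$, and $U=0$ elsewhere.

**Claim 7.** *If $z=1$, then from every state,*

$$\mathbb E\,U(y+\Delta)\ge\Big(1-\max\Big\{\frac6{T\,u(1/2)},\,e^{-\Omega(T)}\Big\}\Big)U(y).$$

*Proof.* There is nothing to prove for $y\ge0.9$. If $y<0$, then (H) gives $f(p)\le a+\Phi=a+o(d)$. The next position then exceeds $0.1$ with probability $e^{-\Omega(T)}$, and $U$ is constant up to $0.1$.

Now let $0\le y<0.9$, and write $h=h(y)$ and $\iota=\mathbf 1[y\le1/2]$. Since $\zeta M=o(1)$, the equation $h'=\chi-(\mu+13)h$ shows that $|u'|$, $|u''|$ and $|u'''|$ are at most $n^{o(1)}(h+\iota)$ within distance $\zeta$ of $y$.

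On the event $|\Delta|\le\zeta$, use $U\ge u$ and expand $u$ to second order. The expected remainder is at most $n^{o(1)}(h+\iota)\,\zeta\,\mathbb E\Delta^2=o(\omega(h+\iota))$.

On the complementary event, all terms of the expansion are at most $\exp(n^{o(1)})$ in absolute value, while $h+\iota\ge\exp(-n^{o(1)})$. By (5), this event also contributes $o(\omega(h+\iota))$. Therefore, by (4),

$$\begin{aligned}\mathbb E\,U(y+\Delta)-u(y)&\ge\omega\big[-(\mu+12)h+(\mu+13)h-\chi-o(h+\iota)\big]\\&\ge-2\omega\iota\ \ge\ -6\iota/T .\end{aligned}$$

Finally, $u(y)\ge u(1/2)$ whenever $\iota=1$. ∎

The function $U$ is maximal at the state $1$ and vanishes at the state $n$. Iterating Claim 7 from $X_0=1$ shows that $\mathbb P(\tau>t)$ is at least the $t$-th power of the factor in the claim. The theorem follows if $u(1/2)\ge e^{-13}/100$.

For $z=0$, make the same construction in the coordinate $1-y$, and call the resulting function $\tilde u$. Claim 7 holds for it too, because (H) gives $f\ge a+d-\Phi$ to the right of $J$. So the theorem also follows if $\tilde u(1/2)\ge e^{-13}/100$. By construction,

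$$u(1/2)\ge e^{-13}\int_{0.2}^{0.3}e^{V}\int_{0.7}^{0.8}e^{-V},\qquad\tilde u(1/2)\ge e^{-13}\int_{0.7}^{0.8}e^{V}\int_{0.2}^{0.3}e^{-V}.$$

The Cauchy–Schwarz inequality gives $u(1/2)\,\tilde u(1/2)\ge e^{-26}10^{-4}$. One of the two factors is therefore large enough. ∎

## 4 The Main Proof

### 4.1 Imitating the Voter Dynamics

Let $p_0=1/(8N^2)$. The following quantities measure how close to each consensus the process can jump:

$$\delta_0=\min\Big\{p_0,\ \min_{[p_0,1]}f\Big\},\qquad\delta_1=\min\Big\{p_0,\ \min_{[0,1-p_0]}(1-f)\Big\}.$$

**Lemma 8.** *Suppose that $N=O(\ln n)$ and that the protocol is not $n$-slow. Then:*

- *(a) $f(p)\ge\frac12p(1-p)^{N-1}+p^N$ on $[0,1]$, and hence $\delta_0\ge2^{-N}p_0$.*
- *(b) Every interval $J\subset(0,\delta_0]$ satisfies (H).*
- *(c) If $N=O(\sqrt{\ln n})$, then $|f_k-k/N|\le n^{-1+o(1)}\delta_0^{-k}$ for all $k$.*

*The same statements hold with the opinions exchanged, that is, for $1-f(1-p)$, $1-f_{N-k}$ and $\delta_1$.*

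*Proof.* Suppose that $f'(0)<1/2$. Since $|f''|\le2N^2$, we get $f(p)\le3p/4$ on $[0,p_0]$. On this interval $F\le-p/4$ and $r=F+2p(1-P_1)\le2p$. Lemma 5(i) then applies to $[p_0/2,p_0]$, a contradiction.

Thus $Nf_1=f'(0)\ge1/2$, which gives (a). It also shows that $f$ is increasing on $[0,p_0]$. Together with the definition of $\delta_0$, this gives (b).

For (c), apply Theorem 6 to $J=[\delta_0/2,\delta_0]$, for which $T=n^{1-o(1)}$. We obtain $|F|\le n^{-1+o(1)}$ on $J$. Put $u_0=\delta_0/(1-\delta_0)$ and substitute $p/(1-p)=u_0t$. Then

$$\frac{F(p)}{(1-p)^N}=\sum_k\Big(f_k-\frac kN\Big)\binom Nk u_0^k\,t^k ,$$

and $p\in J$ whenever $t\in[1/2,1]$. A polynomial of degree at most $N$ that is bounded by $1$ on $[1/2,1]$ has coefficients bounded by $(8e)^N$. This follows from Lagrange interpolation at the points $1/2+j/(2N)$. Since $e^{O(N)}=n^{o(1)}$, we obtain (c). ∎

### 4.2 General Case

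Put $c=1/(8C_0)$.

**Proposition 9.** *Consider a sequence of protocols with $n\to\infty$ and $N=O(\ln n)$, none of which is $cn$-slow. Along a subsequence, $\ln n/N^2$ tends to a limit $\gamma\le\gamma^*$, and*

$$\max\{\delta_0,\delta_1\}\ge e^{-(\beta(\gamma)+o(1))N}.$$

*Proof.* These protocols are not $n$-slow, so Lemma 8 applies. Pass to a subsequence along which, for $i=0,1$,

$$\frac{\ln n}{N^2}\to\gamma\in[0,\infty],\qquad\frac{\ln(1/\delta_i)}N\to\beta_i\in[0,\infty),\qquad\frac{\ln n}{N\ln(1/\delta_i)}\to\alpha_i\in[0,\infty].$$

Suppose first that $\gamma>0$. By Lemma 8(c),

$$|f_k-k/N|\le n^{-\Omega(1)} \tag{6}$$

uniformly for $k/N\le s$, where $s<\alpha_0$ is any constant. The same holds for $1-k/N\le s$, where $s<\alpha_1$.

If $\alpha_0+\alpha_1>1$, then (6) holds for all $k$. In that case $|f'-1|=o(1)$ on $[0,1]$, so $f$ is increasing. Theorem 6 with $J=[1/8,1/4]$ shows that the protocol is $cn$-slow, a contradiction. Hence $\alpha_0+\alpha_1\le1$. It follows that $\gamma=\alpha_i\beta_i$ is finite and that $\beta_i>0$.

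Suppose next that $\gamma=0$. If some $\beta_i$ vanishes, there is nothing to prove. Otherwise $\alpha_0=\alpha_1=0$.

In all remaining cases we thus have $N\to\infty$, $\beta_i>0$, $\alpha_i\beta_i=\gamma$ and $\alpha_0+\alpha_1\le1$.

**Locating the jumps.** For large $n$ we have $\delta_i<p_0$. So $f$ takes the value $\delta_0$ at a point of $[p_0,1]$, and $1-f$ takes the value $\delta_1$ at a point of $[0,1-p_0]$. Along a further subsequence, these points converge to limits $q_0$ and $q_1$. Define

$$E_i=\{s\in[0,1]:D(s\|q_i)\ge\beta_i\}.$$

Lemma 8(a) shows that $-\ln q_i\ge\beta_i$ and $-\ln(1-q_i)\ge\beta_i$. Thus $0<q_i<1$, and $E_i$ is a closed set that contains $0$ and $1$ but not $q_i$.

Fix $s\in[0,1]$ and let $k=\lfloor sN\rfloor$. Since $f\ge f_kB_{N,k}$, (T2) shows that $s\in E_0$ whenever $\limsup f_k>0$. Likewise, $s\in E_1$ whenever $\limsup(1-f_k)>0$. It follows that $E_0\cup E_1=[0,1]$. By (6), it also follows that both sets contain $[0,\alpha_0]\cup[1-\alpha_1,1]$.

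Therefore $q_0$ and $q_1$ are distinct points of $(\alpha_0,1-\alpha_1)$, with $q_0\in E_1$ and $q_1\in E_0$. By connectedness, some $s^*$ strictly between them lies in $E_0\cap E_1$.

Let $q_i$ be the smaller of the two points. It lies in $(\alpha_0,s^*)$, and both ends of this interval belong to $E_i$. Hence $R(\alpha_0,s^*)\ge\beta_i$. In the same way, the larger point gives $R(\alpha_1,1-s^*)\ge\beta_{1-i}$. With $\bar\alpha=\sqrt{\alpha_0\alpha_1}$, Lemma 4(c) yields

$$\sqrt{\beta_0\beta_1}\le R(\bar\alpha),\qquad\text{and so}\qquad\gamma=\bar\alpha\sqrt{\beta_0\beta_1}\le\bar\alpha R(\bar\alpha).$$

Consequently $\gamma\le\gamma^*$ and $\bar\alpha\ge\alpha(\gamma)$. Finally, $\min\{\beta_0,\beta_1\}\le R(\bar\alpha)\le\beta(\gamma)$. ∎

*Proof of Theorem 1.* An infinite sequence of counterexamples would satisfy $\liminf\ln n/N^2\ge(\kappa-\varepsilon)^{-2}>\gamma^*$. This contradicts Proposition 9. ∎

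*Proof of the lower bound in Theorem 2.* Suppose that, for some $\eta>0$ and infinitely many $n$, there is a protocol in the stated range that is not $n\exp(-(\beta(\ln n/\ell^2)+\eta)\ell)$-slow. For large $n$ it is not $cn$-slow either. Take the subsequence given by Proposition 9, and assume by symmetry that $\delta_0\ge\delta_1$.

By Lemma 8(b), we may apply Theorem 6 with $a=\delta_0/2$ and $d=a/N$. Indeed,

$$T=\frac{n\delta_0}{2N^2}\ge ne^{-(\beta(\gamma)+o(1))\ell}\ge n^{\varepsilon-o(1)} .$$

The protocol is therefore $T/C_0$-slow. Since $\beta$ is continuous, this is a contradiction. ∎

## 5 A Matching Protocol

**Theorem 10.** *Fix $\alpha\in(0,1/2)$, $\lambda\in(0,R(\alpha))$ and $\varepsilon>0$. Suppose that $\ell$ is odd, that $\alpha\lambda\ell^2\ge(1+\varepsilon)\ln n$, and that $m:=ne^{-\lambda\ell}\ge n^\varepsilon$. Then $T^*(n,\ell)=O(m\ln^2n)$.*

*Proof of the upper bound in Theorem 2.* It suffices to treat sequences along which $\ln n/\ell^2$ tends to some $\gamma<\gamma^*$. Discard one sample if $\ell$ is even. Choose $\alpha$ slightly above $\alpha(\gamma)$, and then $\lambda$ slightly below $R(\alpha)$, so that $\alpha\lambda>\gamma$. Theorem 10 applies, because $m\ge n(4/5)^\ell\ge n^\varepsilon$. We have $\ln^2n=e^{o(\ell)}$, and $\lambda$ can be taken arbitrarily close to $\beta(\gamma)$. ∎

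The rest of this section proves Theorem 10. Constants may depend on $\alpha$, $\lambda$ and $\varepsilon$. The hypotheses imply that $\ln n\le\ell^2$, that $m=o(n)$, and that every fixed power of $\ell$ is $o(\sqrt m)$.

### 5.1 The Protocol

The protocol is close to the Voter dynamics on unbalanced samples, and follows the minority rule on balanced ones. In between, a staircase guides the process to the point from which it jumps farthest.

For a small constant $\eta>0$, let $a_i=\alpha+10i\eta$ for $1\le i\le21$. Let $p^*\in(a_{21},1/2)$ satisfy $D(a_{21}\|p^*)=D(\frac12\|p^*)=R(a_{21})$. Take $\eta$ so small that $W=[p^*-\eta,p^*+\eta]$ lies in $(a_{21}+\eta,1/2)$, and that both $D(a_{21}\|p)$ and $D(\frac12\|p)$ exceed $\lambda$ for $p\in W$.

Put $\psi(s)=(1+1/m)s+\frac12(s-\alpha)_+$. Let $v_i=a_{i+1}+5\eta$ for $i\le19$, and $v_{20}=p^*$. Define

$$\varphi(s)=\begin{cases}\psi(s)&0\le s<a_1,\\ v_i&a_i\le s<a_{i+1},\quad1\le i\le20,\\ 1&a_{21}\le s<1/2,\end{cases}\qquad\varphi(1-s)=1-\varphi(s).$$

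The protocol is $g^{[0]}(k)=g^{[1]}(k)=\varphi(k/\ell)$. Thus $f=\sum_k\varphi(k/\ell)B_{\ell,k}$, and $X_{t+1}$ has law $z+\mathrm{Bin}(n-1,f(X_t/n))$.

We identify a set of proportions with the states $x$ for which $x/n$ belongs to it. A prime on a set denotes its reflection about $1/2$. The state space is partitioned into the following zones and their reflections:

- the *slow zone* $S=[0,a_1-\eta)$;
- the *risers* $Z_i=[a_i-\eta,a_i+\eta]$, for $i\le20$;
- the *good zones* $G_i=(a_i+\eta,a_{i+1}-\eta)$ for $i\le20$, and $G_{21}=W$, with union $G$;
- the *middle zone* $Y=[a_{21}-\eta,1-a_{21}+\eta]\setminus(W\cup W')$, also written $Z_{21}$.

Let $\bar y=\min\{y,n-y\}$. Call a step $x\to y$ *typical* if

$$|y-nf(x/n)|\le\sqrt{\max\{\bar y,m\}}\,\ln n .$$

By (T1), applied to the opinion with the smaller expected count, a step is atypical with probability $e^{-\Omega(L)}$. Let $K(x,y)$ be the transition probability if $x\to y$ is typical, and $0$ otherwise.

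Unless a value of $z$ is specified, the statements below hold for both values. Their reflections hold as well, with $z$ replaced by $1-z$.

**Claim 11.** *Typical steps lead from $S$ into $S\cup Z_1\cup G_1$, and from $W$ to states $y\ge n-m/2$. For $i\le20$, they lead from $G_i$ into $G_{i+1}$, and from $Z_i$ into $G_i\cup Z_{i+1}\cup G_{i+1}$.*

*Proof.* On $W$, (T2) gives $1-f=o(m/n)$. The other assertions hold because $f(p)$ is within $o(1)$ of the convex hull of the values of $\varphi$ on $[p-\eta/10,p+\eta/10]$. ∎

### 5.2 The Risers and the Middle Zone

**Lemma 12.**

- *(a) For $i\le20$ and $y\in Z_{i+1}$, we have $\sum_{x\in Z_i}K(x,y)=O(\ell^{-1/2})$.*
- *(b) For $y\notin G\cup G'$ with $\bar y\ge m$, we have $\sum_{x\in Y}K(x,y)=O(\ell^{-1/2}\,n/\bar y)$.*

*Proof.* Let $\pi_k(p)=\mathbb P(\mathrm{Bin}(\ell,p)\ge k)$, $k_i=\lceil a_i\ell\rceil$ and $j=(\ell+1)/2$. Write

$$f=\sum_{k=1}^{\ell}\Big(\varphi\big(\tfrac k\ell\big)-\varphi\big(\tfrac{k-1}\ell\big)\Big)\pi_k .$$

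The coefficient of $\pi_j$ is $-1$, and all others are non-negative. Those of the $\pi_{k_i}$ are $\Omega(1)$. Apart from $k=j$, the coefficients vanish for $k_{21}<k<\ell+1-k_{21}$. Note also that $1-f\le(1-\pi_{k_{21}})+\pi_j$.

The difference $D(\frac12\|p)-D(a_{21}\|p)$ is strictly decreasing in $p$ and vanishes at $p^*$. Using $\pi_k'=(k/p)B_{\ell,k}$ and (T2), we obtain two estimates.

- On $[\alpha,p^*-\eta]$, the term $k_{21}$ dominates the term $j$ exponentially. So $f'=\Omega(\pi_{k_i}')>0$ for each $i\le21$, and $1-f\le2(1-\pi_{k_{21}})$.
- On $[p^*+\eta,1/2]$, the term $j$ dominates all others exponentially. So $-f'\ge\pi_j'/2$, and $1-f\le2\pi_j\le1$.

In particular, $f$ is monotone on each riser and on each of the three components of $Y$. By Claim 18, it suffices to bound $|f'|$ from below at the points $p$ where $|nf(p)-y|\le\sqrt{\bar y}\ln n$.

(a) On $Z_i$ we have $f=v_i\pi_{k_i}+u(1-\pi_{k_i})+o(1)$ for some $u\in[a_i+3\eta,a_i+5\eta]$. At the relevant points, $a_{i+1}-\eta-o(1)\le f\le v_i-\eta+o(1)$. Thus $\pi_{k_i}$ is bounded away from $0$ and $1$, and Claim 17 gives $f'=\Omega(\sqrt\ell)$.

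(b) By symmetry, consider $p\le1/2$. On $[p^*+\eta,1/2]$, Claim 17 gives $|f'|=\Omega(\sqrt\ell\,(1-f))$.

On $[a_{21}-\eta,p^*-\eta]$ we have $p^*-o(1)\le f\le p^*+\pi_{k_{21}}$. Since $y\notin W$, the relevant points satisfy $\pi_{k_{21}}\ge\eta/2$. Claim 17 again gives $f'=\Omega(\sqrt\ell\,(1-f))$.

In both cases $1-f\ge\bar y/(2n)$, which completes the proof. ∎

### 5.3 The Slow Zone

For real $x\in[0,n]$, let

$$\Psi(x)=n\sum_k\psi(k/\ell)B_{\ell,k}(x/n),\qquad b(x)=\Psi(x)-x=\frac xm+\frac n2\,\mathbb E\Big(\frac{\mathrm{Bin}(\ell,x/n)}\ell-\alpha\Big)_+ .$$

The first and second differences of the coefficients show that $b$ is convex, with $b(0)=0$ and $0<b'\le1$. By (2), we have $b'\le\ell b/x$ and $b''\le\ell/x$ for $0<x\le n/2$.

**Claim 13.** *We have $b(m)\le2$. Moreover, on $S$,*

$$|nf(x/n)-\Psi(x)|+x\,|f'(x/n)-\Psi'(x)|\le e^{-\Omega(\ell)}\,b(x).$$

*Proof.* First, $b(m)\le1+n2^\ell e^{-\alpha\lambda\ell^2}\le2$.

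Since $\varphi=\psi$ below $a_1$, (2) bounds the left-hand side by $2(1+\ell)\,n\,\pi_{k_1}(x/n)$. On the other hand, $b(x)\ge4\eta\, n\,\pi_{k_0}(x/n)$, where $k_0=\lceil(a_1-\eta)\ell\rceil$. Binomial laws have monotone likelihood ratios, so $\pi_{k_1}/\pi_{k_0}$ is increasing. Its value at $a_1-\eta$ is $e^{-\Omega(\ell)}$. ∎

**Lemma 14.** *From any state of $S$, the process converges or leaves $S$ within $O(m\ln n)$ expected rounds. If $z=0$ and $X_0\le m/2$, it converges before leaving $S$ with probability $\Omega(1)$.*

*Proof.* Let $x\ge1$ be in $S$, and let $q=f(x/n)\le1/2$. Claim 13 gives $(n-1)q\ge(1+\frac1{2m})x$.

The next state has mean at least $x$, and variance at least a quarter of its mean. By Claim 16, $X_t\ln X_t$ increases by at least $1/24$ per round in expectation. Let $\sigma$ be the exit time from $[1,20m)$. A step from this interval exceeds $100m$ with probability $e^{-\Omega(m)}$. Hence

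$$\tfrac1{24}\,\mathbb E(\sigma\wedge t)\le\big(100m+ne^{-\Omega(m)}\,\mathbb E(\sigma\wedge t)\big)\ln n ,$$

and so $\mathbb E\sigma=O(m\ln n)$.

For $x\ge4m$,

$$\mathbb E\,\frac1{1+X_{t+1}}\le\frac1{nq}\le\frac1{(1+x)\big(1+\frac1{5m}\big)} .$$

A stay in $\{x\in S:x\ge4m\}$ therefore lasts more than $t$ rounds with probability at most $(n+1)(1+\frac1{5m})^{-t}$. Its expected length is $O(m\ln n)$. By optional stopping, a stay that starts at $x\ge20m$ ends below $4m$ with probability at most $1/4$. The two phases thus alternate $O(1)$ times in expectation, which proves the first assertion.

Now let $z=0$, $x\le m$ and $\theta=8/m$. Claim 13 and the convexity of $b$ give $nq\le(1+3/m)x$. Therefore

$$-\ln\mathbb E e^{-\theta X_{t+1}}=-(n-1)\ln\big(1-q(1-e^{-\theta})\big)\le\theta x\Big(1+\frac3m\Big)\Big(1-\frac{4-o(1)}m\Big)\le\theta x .$$

So $e^{-\theta X_t}$ is a submartingale until the exit from $[1,m]$. From $X_0\le m/2$, this exit occurs at $0$ with probability at least $e^{-4}-e^{-8}$. ∎

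We next show that the state at which the process leaves $S$ is spread out. The ratio $b(x)/\sqrt x$ is increasing. Define $x_*$ by $b(x_*)=\ell^6\sqrt{x_*}$, and put $b_*=b(x_*)$ and $S^+=\{x\in S:x\ge x_*\}$. Since $b(m)\le2$ and $b((\alpha+\eta)n)\ge\eta n/2$, we have $m<x_*<(\alpha+\eta)n$.

Let $\Gamma(x,y)$ be the probability that the process started at $x\in S$ first leaves $S$ at $y$, having made only typical steps.

**Lemma 15.** *For every $y\in Z_1$,*

$$\sum_{x\in S^+}\frac{\Gamma(x,y)}x=O(\ell^2/n),\qquad\text{and}\qquad\Gamma(x,y)=O(\ell^8/n)\ \text{ for every }x<x_* .$$

*Proof.* On the window $I_*=[x_*-2b_*,x_*+2b_*]$ we have $b=(1+o(1))b_*$, since $\ell b_*/x_*=o(1)$. By Claim 13 and $\ln n\le\ell^2$, a typical step $x\to y$ from $S$ satisfies

$$|y-\Psi(x)|=O(\ell^{-4}b(x))\ \text{ if }x\ge x_*-2b_*,\qquad y\le x+2b_*\ \text{ if }x<x_* . \tag{7}$$

In the first case, the step moves to the right by at least $b_*/2$.

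**A weight function.** Let $w(y)=\ln y\,/\,b(\Psi^{-1}(y))$. We claim that

$$\frac1{4y}+\sum_{x\in S^+}w(x)K(x,y)\le w(y)\qquad\text{for all }y\in S^+\cup Z_1 . \tag{8}$$

If the sum vanishes, this follows from $w(y)\ge(\ln y)/y$. Otherwise, put $s=\Psi^{-1}(y)\in[y/2,y]$ and $\rho=b(s)/s\le1$.

Let $x$ contribute to the sum. Since $\Psi'\ge1$, (7) gives $|x-s|=O(\ell^{-4}b(x))$. As $b(x)\le x$ and $b'\le\ell b/x$, it follows that $b(x)=(1+o(1))b(s)$. Thus

$$|x-s|=O(\ell^{-4}\rho s),\qquad y^{-1/2}=O(\ell^{-6}\rho),$$

where the second estimate uses $b(x)\ge\ell^6\sqrt x$.

On this range of $x$, both $|(\ln w)'|$ and $\Psi''$ are $O(\ell/s)$. Together with Claim 13, this shows that $w(x)/w(s)$ and $f'(x/n)/\Psi'(s)$ are both $1+O(\ell^{-3}\rho)$. Claim 18 now gives

$$\sum_{x\in S^+}w(x)K(x,y)\le\big(1+O(\ell^{-3}\rho)\big)\frac{w(s)}{\Psi'(s)} .$$

By convexity, $b(s)=\Psi(s)-\Psi(\Psi^{-1}(s))\le\Psi'(s)\,b(\Psi^{-1}(s))$. Hence $w(s)/\Psi'(s)\le(\ln s)/b(s)$. Since $\ln s\le\ell^2$, the sum is at most $(\ln s+O(\rho/\ell))/b(s)$. On the other hand,

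$$w(y)=\frac{\ln s+\ln(1+\rho)}{b(s)}\ge\frac{\ln s+\rho/2}{b(s)} .$$

The difference is at least $\rho/(4b(s))=1/(4s)\ge1/(4y)$. This proves (8).

For $y\in Z_1$ we have $\Psi^{-1}(y)>(\alpha+\eta)n$, and therefore $w(y)=O(\ell^2/n)$.

**Counting visits.** Let $A(x,y)$ be the expected number of visits to $y$ from $x$, up to and including the exit from $S$, counting only visits made before any atypical step. For $y\in Z_1$ we have $A(x,y)=\Gamma(x,y)$.

Typical steps from $S^+$ move to the right. Induction on $y$, using (8), gives $\sum_{x\in S^+}A(x,y)/(4x)\le w(y)$. This is the first bound.

Now fix $x<x_*$. By (7), a typical trajectory visits $I_*$ at most nine times, and every typical step into $[x_*,x_*+2b_*]$ starts in $I_*$. Each transition probability into a state $y$ of this interval is $O(y^{-1/2})$ (Claim 18). For these states,

$$A(x,y)=O(x_*^{-1/2})=O(\ell^6/b_*)=O(\ell^6w(y)).$$

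All typical predecessors in $S$ of larger states belong to $S^+$. By (8) and induction, the bound $A(x,y)=O(\ell^6w(y))$ extends to $S^+\cup Z_1$ with the same constant. This is the second bound. ∎

### 5.4 Proof of Theorem 10

By symmetry, take $z=1$. With probability $1-o(1)$, all steps in the first $n^2$ rounds are typical.

**Step 1: reaching a good zone.** For $x,y\in Y$, let $Q(x,y)$ be the probability that the process started at $x$ first returns to $Y$ at $y$, using only typical steps and avoiding $G\cup G'$. By Claim 11, up to reflection, such a path is of one of three kinds:

1. a single step from $Y$ to $Y$;
2. a step to some $Z_i$, followed by $Z_{i+1},\dots,Z_{20},Y$;
3. a stay in $S$, followed by $Z_1,\dots,Z_{20},Y$.

By Lemma 12, the first two kinds contribute $O(\ell^{-1/2})$ to each column sum $\sum_xQ(x,y)$.

For the third kind, let $\nu(x')=\sum_{x\in Y}K(x,x')$. Its total mass is at most $n$, and Lemma 12(b) gives $\nu(x')=O(n/x')$ on $S^+$. By Lemma 15, $\sum_{x'\in S}\nu(x')\Gamma(x',y')=O(\ell^8)$ for every $y'\in Z_1$. Each of the twenty risers multiplies this bound by $O(\ell^{-1/2})$. The third kind thus contributes $O(\ell^{-2})$.

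Every column sum of $Q$ is therefore at most $1/2$. For $k=\lceil2\log_2n\rceil$, this gives $\sum_yQ^k(x,y)\le n2^{-k}\le1/n$.

Consider a typical path that avoids $G\cup G'$. Before its first visit to $Y$, and after each visit, it makes at most one stay in $S\cup S'$ and $O(1)$ other steps until it reaches $Y$ or converges. By Lemma 14 and Markov's inequality, the process converges or enters $G\cup G'$ within $O(m\ln^2n)$ rounds with probability at least $1/2$, from any state.

**Step 2: from $G'$ to $G$.** From $G'$, at most 21 typical steps lead to a state $x\le m/2<x_*$. The process then leaves $S$ within $O(m\ln n)$ expected rounds. If its steps are typical, it can avoid $G$ only by passing through $Z_1,\dots,Z_{20},Y$. By Lemmas 15 and 12(a), this has probability at most

$$n\cdot O(\ell^8/n)\cdot O(\ell^{-10})=o(1).$$

So the process enters $G$ within $O(m\ln n)$ rounds with probability at least $1/2$.

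**Step 3: from $G$ to consensus.** From $G$, at most 21 typical steps lead to a state $x\ge n-m/2$. By the reflection of Lemma 14 and Markov's inequality, the process then converges within $O(m\ln n)$ rounds with probability $\Omega(1)$.

Altogether, from every state, the process converges within $O(m\ln^2n)$ rounds with probability $\Omega(1)$. The Markov property gives $\mathbb E\,\tau=O(m\ln^2n)$. ∎

## 6 Discussion and Future Works

Up to $(\kappa-\varepsilon)\sqrt{\ln n}$ samples, no memory-less rule improves on copying one random agent by more than a constant factor. Beyond the threshold, a nearly optimal rule combines that same copying near consensus with the minority rule far from it.

Our theorems do not cover the window $\ell=(\kappa+o(1))\sqrt{\ln n}$, and it would be interesting to know its width. Theorem 2 leaves a factor $e^{o(\ell)}$ undetermined. Finally, our protocol uses the value of $n$. The lower bounds allow this, but we do not know whether the same speed-up is possible with a rule that depends on $\ell$ alone.

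## Appendix A. Probabilistic and Analytic Tools

**(T1) Chernoff bounds.** Let $X$ be a sum of independent Bernoulli variables. If $\mathbb EX\le y$, then $\mathbb P(X\ge y+d)\le e^{-d^2/(2y+d)}$. If $\mathbb EX\ge y$, then $\mathbb P(X\le y-d)\le e^{-d^2/(2y)}$.

**(T2) Binomial estimates.** We have

$$\frac{e^{-ND(k/N\|p)}}{N+1}\le B_{N,k}(p)\le e^{-ND(k/N\|p)}.$$

The upper bound also holds for the whole tail that starts at $k$ and points away from $Np$.

**(T3) A. A. Markov's inequality [10].** If a polynomial of degree at most $N$ is bounded in absolute value by $\Phi$ on an interval of length $d$, then its derivative is bounded there by $2N^2\Phi/d$.

**(T4) Prékopa's theorem [11].** Integrating a log-concave function over one of its variables yields a log-concave function of the remaining variables.

The next three claims are elementary, and we include their proofs.

**Claim 16.** *If $X$ is a sum of independent Bernoulli variables with mean $a>0$ and variance $\sigma^2$, then $\mathbb E[X\ln X]-a\ln a\ge\sigma^2/(2+4a)$.*

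*Proof.* Taylor's formula gives $X\ln(X/a)-X+a\ge(X-a)^2/(2(X+a))$. The third central moment of $X$ is at most $\sigma^2$, so $\mathbb E[(X-a)^2(X+a)]\le\sigma^2(1+2a)$. By Cauchy–Schwarz, $\mathbb E[(X-a)^2/(X+a)]\ge\sigma^2/(1+2a)$. ∎

**Claim 17.** *For $1\le k\le\ell$, the function $\pi_k(p)=\mathbb P(\mathrm{Bin}(\ell,p)\ge k)$ satisfies $\pi_k'\ge\frac38\sqrt\ell\,\min\{\pi_k,1-\pi_k\}$.*

*Proof.* The derivative $\pi_k'$ is the density of the $\mathrm{Beta}(k,\ell+1-k)$ law. This law is log-concave and has variance at most $1/(4\ell)$. By Chebyshev's inequality, $\pi_k'(p_1)\ge\frac38\sqrt\ell$ at some point $p_1$. By (T4), $\pi_k'/\pi_k$ is non-increasing and $\pi_k'/(1-\pi_k)$ is non-decreasing. Use the first ratio for $p\le p_1$ and the second for $p\ge p_1$. ∎

**Claim 18.** *Let $\bar y=\min\{y,n-y\}\ge2$ and $h(q)=\mathbb P(z+\mathrm{Bin}(n-1,q)=y)$. Then $\max h=O(\bar y^{-1/2})$. If the points $q_i\in[0,1]$ are pairwise at distance at least $s/n$, then*

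$$\sum_ih(q_i)\le 1/s+O(\bar y^{-1/2}).$$

*Proof.* The first bound follows from Stirling's formula. The function $h$ is unimodal and has integral $1/n$. Set aside the point nearest to the mode on each side. For every other point, $h(q_i)$ is at most the average of $h$ over the adjacent interval of length $s/n$ in the direction of the mode. These intervals have disjoint interiors. ∎

## Appendix B. Upper Bound for the Voter Dynamics

The linear expected time of the Voter dynamics is well known. Here is a short proof in the present model.

If $y\ge1$ agents are wrong, the next number of wrong agents is $\mathrm{Bin}(n-1,y/n)$, with mean $y-y/n$. Consider the potential $y\ln(en/y)+y$, which lies in $[0,2n]$. Its first term is concave and increasing on $[0,n]$, so neither term increases in expectation. If $y\le n/2$, the first term decreases by at least $1/16$ in expectation, by Claim 16. If $y>n/2$, the second term decreases by at least $1/2$.

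Hence $\mathbb E\,\tau\le32n$ from every configuration. Markov's inequality and restarting give $\tau=O(n\log n)$ w.h.p.

## Appendix C. Missing Proofs

*Proof of Lemma 4.* (a) On $(\alpha,1/2)$, the function $D(\alpha\|p)$ increases from $0$, and $D(\frac12\|p)$ decreases to $0$. The optimal $p$ therefore makes them equal. This equality reads

$$\Big(\frac12-\alpha\Big)\ln\frac{1-p}p=\ln2-H(\alpha).$$

Since $D(\frac12\|p)=\ln\cosh\big(\frac12\ln\frac{1-p}p\big)$, we obtain the formula in (1). Continuity and $R(0)=\ln(5/4)$ follow from this formula. Monotonicity and the limit at $1/2$ follow from the definition of $R(\alpha,1/2)$.

For (b) and (c), write $\operatorname{logit}a=\ln\frac a{1-a}$ and $\Lambda(t)=\ln(1+e^t)$. With $x=\operatorname{logit}a$ and $y=\operatorname{logit}p$,

$$D(a\|p)=\Lambda(y)-\Lambda(x)-\Lambda'(x)(y-x)=\int_x^y\frac{y-t}{4\cosh^2(t/2)}\,dt .$$

The function $|y-t|/\cosh^2(t/2)$ is log-concave on each of the convex sets $\{x\le t\le y\}$ and $\{y\le t\le x\}$. By (T4), $\ln D$ is concave in $(x,y)$ on each of the half-planes $\{x<y\}$ and $\{x>y\}$. Taking a minimum and maximizing over one variable both preserve concavity. Hence

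$$\ln R(a,a')\ \text{ is concave in }\ (\operatorname{logit}a,\operatorname{logit}a'). \tag{9}$$

(b) The function $\ln\alpha$ is strictly concave in $\operatorname{logit}\alpha$. By (9), so is $\ln(\alpha R(\alpha))$. Since $\alpha R(\alpha)$ tends to $0$ at both ends of $(0,1/2)$, the assertion follows.

(c) Suppose that $a_0,a_1>0$. Let $\tilde a$ be the point whose logit is the average of the logits of $a_0$ and $a_1$. The logits of $s$ and $1-s$ average to $\operatorname{logit}\frac12$. Thus (9) gives

$$R(a_0,s)\,R(a_1,1-s)\le R(\tilde a)^2 .$$

Concavity of $\ln a$ in $\operatorname{logit}a$ gives $\tilde a\ge\sqrt{a_0a_1}$, and $R$ is decreasing. This proves the inequality. The case $a_0a_1=0$ follows by continuity. ∎
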